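# Maximum Likelihood Is Overconfident at Every Aspect Ratio: An Inflation Law for Logistic and Softmax Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dimension $d$ is proportional to the sample size $n$, the logistic maximum likelihood estimate is centred at a multiple $\alpha_\star$ of the true parameter (Sur and Candès [2]). Numerically, $\alpha_\star>1$. Bai et al. [4] proved that the fitted classifier is overconfident, for two classes, Gaussian covariates and sufficiently small $d/n$. We prove inflation and overconfidence with no smallness condition on $d/n$. For two classes, inflation holds for every symmetric link that is strictly concave on the positive axis, and it requires of the covariates only a reflection symmetry and moment conditions. For elliptical covariates it follows that, with probability tending to one, the estimate either fails to exist or is overconfident at every confidence level. We then prove inflation and overconfidence for softmax regression with Gaussian covariates and any number of equidistant classes. In the Gaussian logistic model we also obtain explicit lower bounds on the variance of the estimate and on the temperature needed to recalibrate it.

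## 1 Introduction

A classifier that reports 90% confidence should be right nine times in ten. Trained classifiers usually fall short of this, and the standard repair divides their logits by a temperature greater than one [1]. It is not obvious why the error should have a consistent sign. Estimation noise makes a model inaccurate, but it could make the model too cautious as well as too bold.

The question already arises for well-specified logistic regression. For Gaussian covariates and $d/n\to\kappa$, Sur and Candès [2] described the estimate through three nonlinear equations, whose solution includes a bias factor $\alpha_\star$. The inequality $\alpha_\star>1$ is routinely quoted [3, 6], and it is what one finds on solving the equations numerically. We know of no proof covering the whole region in which the estimate exists.

Bai et al. [4] expanded the same equations at $\kappa=0$ and proved overconfidence for $\kappa\le\kappa_0$, where $\kappa_0$ is an unspecified constant depending on the signal strength. They obtained a similar small-$\kappa$ result for concave links. Their evidence for larger $\kappa$, for non-Gaussian data and for more than two classes is experimental.

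We determine the sign without solving the equations. An example influences its own fitted logit, and we show that this influence pushes the estimate outward, however large it is.

**Contributions.**

- **A one-example inequality** (Lemma 1), valid for every leverage and every symmetric estimation noise.
- **Inflation at every aspect ratio** (Theorem 1), for general links and for covariates that may be dependent and heavy-tailed. For elliptical covariates this gives overconfidence at all levels simultaneously (Corollary 1).
- **A multiclass law** (Lemma 2, Theorem 2). With equidistant classes, softmax regression is inflated and overstates the probability of its top-ranked classes.
- **A result without a label model** (Proposition 1), and **explicit constants** for the Sur–Candès system (Proposition 2), including $\alpha_\star>1$.

## 2 Setup

We observe $n$ independent copies of $(x,y)$, with $x\in\mathbb R^d$ and $d/n\to\kappa\in(0,\infty)$. The law of $x$ may change with $n$. We write *whp* for "with probability tending to one over the training sample". Matrix norms are Frobenius norms unless marked otherwise.

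**Two classes.** A link $F$ is *admissible* if it is a distribution function whose density is even, Lipschitz and strictly decreasing on $[0,\infty)$. Labels satisfy $\mathbb P(y=1\mid x)=F(\eta)$, where $\eta=\langle w_\star,x\rangle$. A *fit* is any minimizer of $\sum_i\ell(\langle w,x_i\rangle,y_i)$, where
$$\ell(m,y)=\int_0^mF(t)\,dt-ym .$$
This is the loss used in [4]. For the logistic link, a fit is a maximum likelihood estimate.

Fitted logits are unaffected by an invertible linear change of coordinates. We therefore write $x=(\eta,z)$, and we write the fitted logit of a fresh example as
$$\hat u=\hat a\,\eta+\langle\hat v,z\rangle .$$
The truth is $(a,v)=(1,0)$, and *inflation* means $\hat a>1$.

**Definition 1 (Designs).** The design is *symmetric* if $(\eta,z)$ and $(\eta,-z)$ have the same law and, for a constant $L$,
$$\mathbb E\eta^8\le L,\qquad \sup_{\|e\|=1}\mathbb E\langle e,z\rangle^8\le L,\qquad \mathbb E[\eta^2\|z\|^2]\ge d/L .$$
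It is *elliptical* if, for a fixed $\gamma>0$, the vector $(\eta/\gamma,z)$ is rotation invariant with identity covariance and its coordinates have bounded eighth moments.

Elliptical designs are symmetric, because two coordinates of such a vector satisfy $\mathbb E[x_1^2x_2^2]=\mathbb E[x_1^4]/3\ge1/3$. After whitening, they include centred Gaussian covariates with any covariance, and multivariate $t$ covariates with more than eight degrees of freedom.

**Several classes.** Fix $K\ge2$. Labels are basis vectors $e_1,\dots,e_K$, logits lie in $\mathbb H=\mathbf 1^\perp\subset\mathbb R^K$, and $p$ denotes the softmax map. The loss is
$$\ell(m,y)=\log\sum_je^{m_j}-\langle y,m\rangle .$$
The true logit vector $\eta$ is linear in $x$, and $\mathbb P(y=e_j\mid x)=p_j(\eta)$.

In the *equidistant model*, $x$ is a nondegenerate centred Gaussian and all log-odds $\eta_j-\eta_k$, $j\ne k$, have the same fixed variance $2\gamma^2>0$. In suitable coordinates, $x=(\eta,z)$ with $\eta\sim N(0,\gamma^2I_{\mathbb H})$ and $z$ an independent standard Gaussian. The fitted logit is $\hat u=\hat A\eta+\hat V^\top z$.

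## 3 An inflation law at every aspect ratio

Appendix A contains the proofs.

For $\lambda\ge0$, define the residual $r_\lambda(u,y)$ as the unique solution $r$ of
$$m=u+\lambda r,\qquad r=y-F(m). \tag{1}$$
Here $u$ represents an example's logit when it is left out of training, $m$ its logit when it is included, and $\lambda$ its leverage.

**Lemma 1 (Outward residual).** *Let $F$ be admissible, $t\in\mathbb R$, $a\le1$ and $\lambda\ge0$. Let $y\sim\mathrm{Bernoulli}(F(t))$, and let $\xi$ be symmetric and independent of $y$. Then*
$$t\,\mathbb E\,r_\lambda(at+\xi,y)\ge0,$$
*with strict inequality if $t\neq0$ and $\lambda>0$.*

At a fit, the residuals are orthogonal to the true logits. Lemma 1 says that this balance is impossible when $a\le1$. It holds separately for each value of the leverage, so the leverage need not concentrate and the noise need not be Gaussian.

**Theorem 1 (Inflation).** *Let the link be admissible and the design symmetric. For every $B$ there is a constant $T>1$ such that, whp, every fit with $|\hat a|+\|\hat v\|\le B$ has $\hat a\ge T$.*

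A fit of large norm is overconfident for a simpler reason, so the next statement needs no bound $B$. It also applies at the threshold where the estimate ceases to exist.

**Corollary 1 (Overconfidence at every level).** *Let the link be admissible and the design elliptical. There is a constant $T>1$ such that, whp, every fit has the following properties on a fresh example.*

*(a) For almost every value $u>0$ of $\hat u$,*
$$\mathbb P(y=1\mid\hat u=u)\le F(u/T)<F(u),$$
*and the mirror statement holds for $u<0$.*

*(b) The test loss $\mathbb E\,\ell(\hat u/\tau,y)$ is strictly decreasing in the temperature $\tau\in(0,T]$.*

*(c) The error rate that the model predicts for itself is below the Bayes error:*
$$\mathbb E\min\{F(\hat u),1-F(\hat u)\}\le\mathbb EF(-T|\eta|)<\mathbb EF(-|\eta|).$$

Some shape condition on $F$ is necessary, since [4] gives a non-concave link that is underconfident at certain levels.

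For several classes we use a different argument. It relies on two score equations: the residuals are orthogonal both to the true logits and to the fitted ones.

**Lemma 2 (The score equations force inflation).** *Let $\gamma,\lambda>0$, $s\ge0$ and $\alpha\in\mathbb R$. Let $\eta\sim N(0,\gamma^2I_{\mathbb H})$ and $y\sim p(\eta)$, and let $\xi\sim N(0,s^2I_{\mathbb H})$ be independent of both. Define $m$ and $r$ by*
$$m=\alpha\eta+\xi+\lambda r,\qquad r=y-p(m).$$
*If $\mathbb E\langle r,\eta\rangle=\mathbb E\langle r,m\rangle=0$, then $s>0$ and $\alpha>1$.*

The proof is a dichotomy between leverage and noise. For $0<\alpha\le1$, the first equation fails when $\lambda\le s^2$, and the second fails when $\lambda>s^2$.

**Theorem 2 (Softmax regression).** *Consider the equidistant model with $0<\kappa<1$. For every $B$ there is a constant $T>1$ such that, for every $\delta>0$, whp every fit with $\|\hat A\|+\|\hat V\|\le B$ satisfies the following.*

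*(a) $\|\hat A-\alpha I\|\le\delta$ for some $\alpha\ge T$.*

*(b) For every $u\in\mathbb H$ with $\|u\|\le1/\delta$ and every $i<K$, the set $S$ of the $i$ classes with the largest logits $u_j$ satisfies*
$$\mathbb P(\text{the label lies in }S\mid\hat u=u)\le\sum_{j\in S}p_j(u/T)+\delta .$$

A weaker conclusion holds with no model for the labels.

**Proposition 1 (Arbitrary labels).** *Let $x\sim N(0,I_d)$ and $0<\kappa<1$. Let $\mathbb P(y=1\mid x)$ be any fixed measurable function of a fixed number of coordinates, and fit with any admissible link. For every $B$ there is an $\varepsilon>0$ such that, whp, every fit of norm at most $B$ satisfies*
$$\sup_{t\ge0}\ \mathbb E\Big[\big(F(|\hat u|)-\mathbf 1\{\text{the prediction is correct}\}\big)\,\mathbf 1\{|\hat u|>t\}\Big]\ge\varepsilon .$$

Thus no such label distribution makes a bounded fit asymptotically calibrated, or underconfident at every level.

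## 4 Explicit constants in the Gaussian logistic model

**The limiting equations.** Let $F$ be logistic and the covariates Gaussian, with $\operatorname{Var}\eta=\gamma^2>0$. Suppose $(\kappa,\gamma)$ lies strictly inside the region where the estimate exists [5]. By [2, 3], in whitened coordinates,
$$\hat a\to\alpha_\star,\qquad \|\hat v\|^2\to s^2=\kappa\sigma_\star^2>0$$
in probability. In our notation, these limits and a constant $\lambda>0$ satisfy
$$\mathbb E[\eta r]=0,\qquad \lambda^2\,\mathbb E r^2=\kappa s^2,\qquad -\lambda\,\mathbb E[\partial_ur]=\kappa, \tag{2}$$
where $r=r_\lambda(\alpha_\star\eta+\xi,y)$ and $\xi\sim N(0,s^2)$ is independent of $(\eta,y)$. Classical theory predicts $\alpha_\star=1$ and $\sigma_\star^2=1/\mathcal I$, with $\mathcal I=\mathbb EF'(\eta)$.

**Both classical predictions are always too small.**

**Proposition 2 (Explicit bounds).** *Throughout this region,*
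$$\alpha_\star>1,\qquad \sigma_\star^2\ge\frac{\alpha_\star^2}{(1-\kappa)\,\mathcal I}.$$
*Parts (a) and (b) of Corollary 1 hold with*
$$T=1+\frac{\kappa}{(1-\kappa)\gamma^2\,\mathcal I}.$$

For comparison, at $\kappa=0.2$ and $\gamma^2=5$ the values reported in [2] are $\alpha_\star\approx1.50$, $\sigma_\star\approx4.74$ and $\mathcal I^{-1/2}\approx2.66$. The lower bound on $\sigma_\star$ is then about $4.46$.

## 5 Related work

The closest results are those of Sur and Candès [2] and Bai et al. [4]. Zhao et al. [3] extended the former to arbitrary Gaussian covariance. The passage from the geometry of the fit to its calibration curve in Corollary 1 follows [4]. First-order versions of inflation and of the need for shrinkage are classical [7, 8]. Clarté et al. [9] derived asymptotic calibration formulas for binary linear classifiers and evaluated them numerically. Tan and Bellec [10] and Asgari et al. [11] developed high-dimensional asymptotics for multinomial regression. To our knowledge, none of these works proves the sign of the effect at all aspect ratios.

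Our leave-one-out step adapts the method of El Karoui et al. [12], and the curvature bound in Lemma 4 follows Sur et al. [13]. The limiting equations in Lemma 4 are of the kind obtained in [2, 11]; we derive the two that we need. The variance bound is a Cramér–Rao argument in the spirit of Taheri et al. [14]. Corollary 1(c) uses the margin form of the plug-in Bayes-error estimate and its monotonicity in the temperature, recorded for the logistic link by Khandale [15]. The new ingredients are Lemmas 1 and 2.

## 6 Discussion and conclusion

The overconfidence of unregularized logistic regression holds wherever the estimate exists in the proportional regime. For two classes it comes from the symmetry of the estimation noise and the concavity of the link. Neither Gaussian covariates nor the exact logistic form is needed.

Several limitations remain. The constants in Theorems 1 and 2 come from compactness, and we give explicit ones only in the Gaussian logistic model. Our models have no intercept. The multiclass theorem assumes equidistant classes and concerns fits of bounded norm, so general class geometry remains open. We also do not prove the related observation in [2] that the limiting likelihood-ratio statistic is always inflated.

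## References

[1] C. Guo, G. Pleiss, Y. Sun, K. Q. Weinberger. On calibration of modern neural networks. *ICML*, 2017.

[2] P. Sur, E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 116(29), 2019.

[3] Q. Zhao, P. Sur, E. J. Candès. The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. *Bernoulli*, 28(3), 2022.

[4] Y. Bai, S. Mei, H. Wang, C. Xiong. Don't just blame over-parametrization for over-confidence: theoretical analysis of calibration in binary classification. *ICML*, 2021.

[5] E. J. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 48(1), 2020.

[6] F. Kuchelmeister, S. van de Geer. Finite sample rates for logistic regression with small noise or few samples. *arXiv:2305.15991*, 2023.

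[7] G. M. Cordeiro, P. McCullagh. Bias correction in generalized linear models. *JRSS B*, 53(3), 1991.

[8] J. B. Copas. Regression, prediction and shrinkage. *JRSS B*, 45(3), 1983.

[9] L. Clarté, B. Loureiro, F. Krzakala, L. Zdeborová. Theoretical characterization of uncertainty in high-dimensional linear classification. *Machine Learning: Science and Technology*, 2023.

[10] K. Tan, P. C. Bellec. Multinomial logistic regression: asymptotic normality on null covariates in high-dimensions. *arXiv:2305.17825*, 2023.

[11] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint, 2025.

[12] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 110(36), 2013.

[13] P. Sur, Y. Chen, E. J. Candès. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probability Theory and Related Fields*, 175, 2019.

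[14] H. Taheri, R. Pedarsani, C. Thrampoulidis. Sharp asymptotics and optimal performance for inference in binary models. *AISTATS*, 2020.

[15] S. P. Khandale. The calibration channel determines the Bayes-error proxy: an exact law for temperature-induced distortion. *arXiv:2607.18162*, 2026.

[16] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS*, 6, 1955.

[17] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

[18] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[19] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

[20] S. Karlin, Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis*, 10(4), 1980.

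[21] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## Appendix A: Proofs

We use the one-dimensional case of Anderson's inequality [16]. Let $Q$ be odd, with $Q'$ nonincreasing on $[0,\infty)$, and let $h\ge0$. The increment $Q(b+h)-Q(b-h)$ is even in $b$, and differentiation shows that it is nonincreasing in $|b|$. Hence, for every $b$ and every symmetric $\xi$,
$$Q(b+h)-Q(b-h)\le2Q(h),\qquad \mathbb EQ(h+\xi)=\tfrac12\mathbb E[Q(\xi+h)-Q(\xi-h)]\le Q(h). \tag{3}$$

**Proof of Lemma 1.** Define $Q$ by
$$Q\big(m+\lambda(F(m)-\tfrac12)\big)=F(m)-\tfrac12 .$$
Then $Q$ is odd, with derivative $F'(m)/(1+\lambda F'(m))$. So $Q$ is increasing, and strictly concave on $[0,\infty)$. Equation (1) becomes
$$r_\lambda(u,y)=y-\tfrac12-Q\big(u+\lambda(y-\tfrac12)\big). \tag{4}$$
By symmetry we may assume $t>0$. Since $r_\lambda$ decreases in $u$, we may also assume $a=1$.

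Put $\pi=F(t)\in(\tfrac12,1)$. Using the oddness of $Q$ and the symmetry of $\xi$, then (3), then concavity,
$$\begin{aligned}
\mathbb EQ\big(t+\xi+\lambda(y-\tfrac12)\big)
&=(2\pi-1)\,\mathbb EQ(t+\tfrac\lambda2+\xi)+(1-\pi)\,\mathbb E\big[Q(\tfrac\lambda2+\xi+t)-Q(\tfrac\lambda2+\xi-t)\big]\\
&\le(2\pi-1)\,Q(t+\tfrac\lambda2)+(2-2\pi)\,Q(t)\\
&\le Q\big(t+\lambda(\pi-\tfrac12)\big)=\pi-\tfrac12 .
\end{aligned}$$
The last inequality is strict when $\lambda>0$. Substituting into (4) proves the lemma. ∎

The next lemma covers both kinds of loss. In each case the residual $r=-\nabla_m\ell$ is bounded, and $\nabla^2_m\ell$ is bounded, Lipschitz and positive definite on the logit space.

**Lemma 3 (Leaving one example out).** *Fix $\mu>0$. Let $(o_i,z_i,y_i)$ be i.i.d., where $o_i$ is an offset and $z_i$ has dimension $O(n)$ and $\sup_{\|e\|=1}\mathbb E\langle e,z_i\rangle^8=O(1)$. Put $J_iV=V^\top z_i$, and let $V_\mu$ minimize*
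$$\sum_{i\le n}\ell(o_i+J_iV,y_i)+\tfrac{n\mu}2\|V\|^2,$$
*with logits $m_i$ and residuals $r_i$. Let $\check V$ minimize the same objective without the term $i=n$, and let $H$ be the Hessian of that objective at $\check V$. With $\Lambda=J_nH^{-1}J_n^*$,*
$$\|V_\mu-\check V\|\le\frac{C\|z_n\|}{n\mu},\qquad m_n=o_n+J_n\check V+\Lambda r_n+o_{\mathbb P}(1).$$

**Proof.** Let $\Delta=V_\mu-\check V$. The two optimality conditions give $\tilde H\Delta=J_n^*r_n$, where $\tilde H\succeq n\mu I$ is the leave-one-out Hessian averaged along the segment from $\check V$ to $V_\mu$. This proves the first bound.

Next, $J_n\Delta-\Lambda r_n=J_nH^{-1}(H-\tilde H)\Delta$. Since $\nabla^2\ell$ is Lipschitz, the norm of this vector is at most
$$C\max_{i<n}\|J_nH^{-1}J_i^*\|\ \sum_{i<n}\|J_i\Delta\|^2. \tag{5}$$
Each entry of $J_nH^{-1}J_i^*$ is a linear form in $z_n$. Its coefficient vector is independent of $z_n$ and has norm at most $\|z_i\|/(n\mu)$. Since $\mathbb E\|z_i\|^8=O(n^4)$, the entry has eighth moment $O(n^{-4})$. The maximum in (5) is therefore $O_{\mathbb P}(n^{-3/8})$.

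Independent positive semidefinite matrices $M_i$ of size $k$ satisfy [17]
$$\mathbb E\Big\|\sum_i M_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb EM_i\Big\|_{\rm op}+C\log(2k)\,\mathbb E\max_i\|M_i\|_{\rm op}.$$
For $M_i=z_iz_i^\top$, the right side is $O(n^{5/4}\log n)$. As $\|\Delta\|^2=O_{\mathbb P}(1/n)$, the quantity (5) is $O_{\mathbb P}(n^{-1/8}\log n)$. ∎

**Proof of Theorem 1.** The constants $c,C$ below do not depend on $n$ or on $\mu\in(0,1)$. Define
$$L_n(a,v)=\frac1n\sum_i\ell(a\eta_i+\langle v,z_i\rangle,y_i),\qquad P(a,\mu)=\min_v\Big\{L_n(a,v)+\frac\mu2\|v\|^2\Big\}.$$
We use the notation of Lemma 3 with offsets $o_i=a\eta_i$, writing $v_\mu,\check v,\lambda$ for $V_\mu,\check V,\Lambda$.

*Concentration.* Let $N=\sup_{\|e\|=1}\frac1n\sum_i|\langle e,z_i\rangle|$. Symmetrization and the contraction principle [18, Lemma 6.3 and Theorem 4.12] give
$$\|N\|_{L^2}\le\sup_{\|e\|=1}\mathbb E|\langle e,z\rangle|+4\big(\mathbb E\|z\|^2/n\big)^{1/2}\le C.$$
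Optimality gives $\mu\|\check v\|\le N$. Since $|\ell(m,y)|\le|m|$, deleting the last term of the sum changes $P(a,\mu)$ by at most
$$\frac1n\Big(|a\eta_n|+|\langle\check v,z_n\rangle|+\frac{C\|z_n\|^2}{n\mu}\Big).$$
By the Efron–Stein inequality, $\operatorname{Var}P(a,\mu)=O(1/n)$ for each fixed $(a,\mu)$.

*An approximate score equation.* Suppose the theorem fails for some $B$, and fix $\mu$. The conclusion then fails for $T=1+\mu$. Cover $[-B,1+\mu]$ by finitely many intervals of length $\mu$. We obtain a number $a\in[-B,1]$ and a subsequence along which, with probability bounded away from zero, some fit has $|\hat a-a|\le\mu$ and $\|\hat v\|\le B$.

Whp $\frac1n\sum_i|\eta_i|\le C$. On the intersection of these events, for any $a'$ and $\mu'>0$,
$$P(a,\mu)\le\min L_n+C\mu\le P(a',\mu')+C\mu .$$
By concentration, for each fixed $(a',\mu')$ and all large $n$ in the subsequence,
$$\mathbb EP(a,\mu)\le\mathbb EP(a',\mu')+C\mu. \tag{6}$$
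Evaluating the other objectives at $v_\mu$ gives
$$P(a,\mu/2)\le P(a,\mu)-\frac\mu4\|v_\mu\|^2,$$
$$P(a+\sqrt\mu,\mu)\le P(a,\mu)-\frac{\sqrt\mu}n\sum_i\eta_ir_i+\frac{C\mu}n\sum_i\eta_i^2 .$$
Together with (6) and exchangeability, these yield
$$\mathbb E\|v_\mu\|^2\le C,\qquad \mathbb E[\eta_nr_n]\le C\sqrt\mu. \tag{7}$$

*Tightness.* Put $\xi=\langle\check v,z_n\rangle$. Let $\mu\to0$ along a sequence. For each $\mu$, choose $n$ so large that (7) holds, that $n\mu^2\ge1$, and that the error in Lemma 3 exceeds $\mu$ with probability at most $\mu$.

Then $\mathbb E\xi^2\le C\,\mathbb E\|\check v\|^2\le C$. By exchangeability, $\mathbb E|\langle v_\mu,z_n\rangle|\le\mathbb E[N\|v_\mu\|]\le C$. So $\xi$ and $m_n$ are tight. The leverage $\lambda$ is tight as well, because
$$\lambda F(-|m_n|)\le\lambda|r_n|=|m_n-a\eta_n-\xi|+o_{\mathbb P}(1).$$

*The leverage does not vanish.* By Cauchy–Schwarz, $\lambda\cdot z_n^\top Hz_n\ge\|z_n\|^4$. Also $\mathbb E[z_n^\top Hz_n\mid x_n]\le Cn\|z_n\|^2$. Hence $\lambda\ge c\|z_n\|^2/n$ with conditional probability at least $\tfrac12$.

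The variable $\eta_n^2\|z_n\|^2/n$ has mean at least $c$ and bounded second moment. The Paley–Zygmund inequality therefore gives
$$\mathbb P(\eta_n^2\lambda\ge c)\ge c. \tag{8}$$

*The contradiction.* Pass to a subsequence along which $a$ converges and $(\eta_n,y_n,\xi,\lambda,m_n)$ converges in law. Replacing $z_n$ by $-z_n$ negates $\xi$ and preserves $(\eta_n,\lambda)$. Moreover, $\mathbb P(y_n=1\mid\eta_n,\xi,\lambda)=F(\eta_n)$. Both properties pass to the limit, as does (8).

In the limit, $a\le1$ and the residual is $r=r_\lambda(a\eta+\xi,y)$. By (7) and uniform integrability, $\mathbb E[\eta r]\le0$. But Lemma 1, applied conditionally on $(\eta,\lambda)$, and (8) give $\mathbb E[\eta r]>0$. ∎

**Proof of Corollary 1.** Use the rotation-invariant coordinates, in which $w_\star=\gamma e_1$ and $\hat w=(\gamma\hat a,\hat v)$. Apply Theorem 1 with $B=2+2\gamma$, and reduce $T$ if necessary so that $T\le2$. Whp every fit has either $\hat a\ge T$ or $\|\hat w\|\ge2\gamma$. In both cases,
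$$\|\hat w\|\ge T\gamma,\qquad \beta:=\frac{\langle\hat w,w_\star\rangle}{\|\hat w\|^2}\le\frac1T .$$

Write $\eta=\beta\hat u+\zeta$. The orthogonal map that fixes $\hat w$ and negates its orthogonal complement shows that $\zeta$ is symmetric given $\hat u$. For $u>0$, inequality (3) with $Q=F-\frac12$ gives
$$\mathbb P(y=1\mid\hat u=u)\le\mathbb E[F(u/T+\zeta)\mid\hat u=u]\le F(u/T).$$
The case $u<0$ is symmetric, which proves (a).

For $c>1/T$, part (a) gives
$$\frac{d}{dc}\,\mathbb E\,\ell(c\hat u,y)=\mathbb E[\hat u(F(c\hat u)-y)]\ge\mathbb E[\hat u(F(c\hat u)-F(\hat u/T))]>0,$$
which proves (b).

Finally, $\min\{F(u),1-F(u)\}=F(-|u|)$, as in [15], and $\hat u$ has the law of $\|\hat w\|\eta/\gamma$. This proves (c). ∎

**Proof of Lemma 2.** The two equations imply $\mathbb E\langle r,\xi\rangle=-\lambda\mathbb E\|r\|^2<0$, so $s>0$.

Adding multiples of $\mathbf 1$ to $\eta$ and $\xi$ changes neither $r$ nor the two equations. We may thus take $\eta\sim N(0,\gamma^2I_K)$ and $\xi\sim N(0,s^2I_K)$. Put $b=\alpha\eta+\xi+\lambda y$, so that $m+\lambda p(m)=b$, and write $q(b)=p(m)$.

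Let $\psi$ be the inverse of $q\mapsto\log q+\lambda q$ on $(0,\infty)$. It is increasing and convex. We have $q_l=\psi(b_l-c)$, where $c=\log\sum_le^{m_l}$ is the unique number that makes these sum to one.

*A swap inequality.* We claim that if $0\le\lambda\le s^2$ and $\theta\in\mathbb R^K$ has $D=\theta_j-\theta_k>0$, then
$$e^{\theta_j}\,\mathbb Eq_k(\theta+\xi+\lambda e_j)\ \ge\ e^{\theta_k}\,\mathbb Eq_j(\theta+\xi+\lambda e_k), \tag{9}$$
with strict inequality if $\lambda>0$.

Fix $b_j+b_k$ and all other coordinates of $b$. Regard $c$ and $f=q_k$ as functions of $t=b_j-b_k$. By convexity of $\psi$, the function $c$ is even and nondecreasing in $|t|$.

The function $f$ is strictly decreasing. For $t\ge0$, this holds because $b_k-c$ strictly decreases. For $t\le0$, it holds because $q_j$ strictly increases and every $q_l$ with $l\ne j,k$ is nondecreasing.

Since $\log q_k=b_k-\lambda q_k-c$,
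$$h(t):=e^{t/2}f(t)=\text{const}\cdot\exp\{-c(t)-\lambda f(t)\}.$$
Put $t_0=\lambda-s^2\le0$. For $w>0$ we have $|t_0+w|\le|t_0-w|$. Hence $h(t_0+w)\ge h(t_0-w)$, strictly if $\lambda>0$.

Now condition on $\xi_j+\xi_k$ and the other coordinates of $\xi$. The difference $\zeta=\xi_j-\xi_k$ remains $N(0,2s^2)$; let $\varphi$ be its density. The two expectations in (9) become $G(\lambda+D)$ and $G(\lambda-D)$, where $G(t)=\mathbb Ef(t+\zeta)$. Completing the square gives
$$e^{t/2}G(t)=e^{s^2/4}\,\mathbb Eh(t-s^2+\zeta).$$
Thus $e^{D/2}G(\lambda+D)-e^{-D/2}G(\lambda-D)$ is a positive multiple of
$$\int_0^\infty[h(t_0+w)-h(t_0-w)]\,[\varphi(w-D)-\varphi(w+D)]\,dw .$$
The second bracket is positive, which proves (9).

*Case 1: $\alpha\le0$, or $0<\alpha\le1$ and $\lambda\le s^2$.* Define
$$M_{jk}=p_j(\eta)\,\mathbb E_\xi\, q_k(\alpha\eta+\xi+\lambda e_j).$$
When $y=e_j$, we have $\langle r,\eta\rangle=\sum_kq_k(\eta_j-\eta_k)$. Therefore
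$$\mathbb E[\langle r,\eta\rangle\mid\eta]=\sum_{j,k:\ \eta_j>\eta_k}(\eta_j-\eta_k)(M_{jk}-M_{kj}).$$
Each difference $M_{jk}-M_{kj}$ in this sum is positive. For $\alpha\le0$, this follows from $p_j(\eta)>p_k(\eta)$ and the monotonicity of $G$, which holds for every $\lambda$. For $0<\alpha\le1$, it follows from (9) with $\theta=\alpha\eta$. This contradicts $\mathbb E\langle r,\eta\rangle=0$.

*Case 2: $0<\alpha\le1$ and $\lambda>s^2$.* Let $\phi_\gamma$ and $\phi_s$ be the densities of $\eta$ and $\xi$, and set
$$\rho_j(u)=\int p_j(\eta)\,\phi_\gamma(\eta)\,\phi_s(u-\alpha\eta)\,d\eta .$$
The probabilities $\pi_j=\mathbb P(y=e_j\mid b)$ are proportional to $\rho_j(b-\lambda e_j)$. Fix $b$ with $b_j>b_k$, and define
$$R(t)=\frac{\rho_j(b-te_j)}{\rho_k(b-te_k)} .$$

We first show that $R$ is nondecreasing. The integrand defining $\rho_j$ is log-concave in $(u,\eta)$. It is also log-supermodular, meaning that all mixed second derivatives of its logarithm are nonnegative: the nonzero ones are $p_l(\eta)p_{l'}(\eta)$ and $\alpha/s^2$. Integrating out variables preserves log-concavity [19] and log-supermodularity [20]. So $\partial_j\log\rho_j$ is nonincreasing in $u_j$ and nondecreasing in $u_k$. Let $b'$ be $b$ with coordinates $j$ and $k$ exchanged. By symmetry, $\rho_k(b-te_k)=\rho_j(b'-te_j)$, and so
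$$(\log R)'(t)=\partial_j\log\rho_j(b'-te_j)-\partial_j\log\rho_j(b-te_j)\ge0 .$$

At $t=s^2$, completing the square gives
$$R(s^2)=e^{b_j-b_k}\,\frac{\int e^{(1-\alpha)\eta_j}\nu(\eta)\,d\eta}{\int e^{(1-\alpha)\eta_k}\nu(\eta)\,d\eta},\qquad \nu(\eta)=\frac{\phi_\gamma(\eta)\phi_s(b-\alpha\eta)}{\sum_le^{\eta_l}} .$$
The weight $\nu$ is a symmetric function of $\eta$ times $e^{\alpha\langle b,\eta\rangle/s^2}$. It is therefore larger at a point with $\eta_j>\eta_k$ than at the point with these two coordinates exchanged. Pairing such points shows that the ratio of integrals is at least one.

Since $b=m+\lambda p(m)$, the vectors $b$ and $m$ have the same ordering, and $b_j-b_k>m_j-m_k>0$. Hence
$$\pi_j/\pi_k=R(\lambda)\ge R(s^2)\ge e^{b_j-b_k}>q_j/q_k .$$
It follows that, almost surely,
$$\mathbb E[\langle r,m\rangle\mid b]=\sum_{j,k:\ b_j>b_k}(m_j-m_k)(\pi_jq_k-\pi_kq_j)>0 .$$
This contradicts $\mathbb E\langle r,m\rangle=0$. The two cases cover all $\alpha\le1$. ∎

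To apply Lemma 2 we need a limit statement for Gaussian covariates. Let $x=(g,z)$ be standard Gaussian, where $g$ has fixed dimension, $(g,y)$ has a fixed law, and $z$ is independent of $(g,y)$. Write logits as $W^\top x=Ag+V^\top z$. Call a triple $(A,\Xi,\Lambda)$ with $\Xi\succeq0$ and $\Lambda\succ0$ *stationary* if
$$\mathbb E[rg^\top]=0,\qquad\mathbb E\langle r,m\rangle=0, \tag{10}$$
where $m=Ag+\xi+\Lambda r$, $r=-\nabla\ell(m,y)$, and $\xi\sim N(0,\Xi)$ is independent of $(g,y)$. The logit $m$ is uniquely defined, as the minimizer of a strongly convex function, and it depends continuously on $(Ag+\xi,\Lambda)$.

**Lemma 4 (Gaussian limits).** *Let $0<\kappa<1$. For every $B$ there is a compact set $\mathcal S$ of stationary triples with the following property. For every $\delta>0$, whp every fit with $\|\hat W\|\le B$ has $(\hat A,\hat V^\top\hat V)$ within $\delta$ of $(A,\Xi)$ for some triple in $\mathcal S$. In the equidistant model, with $g=\eta/\gamma$, all three matrices can be taken to be multiples of the identity.*

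**Proof.** *Curvature.* The singular values of a $k\times d$ standard Gaussian matrix with $k\ge d$ lie within $\sqrt d+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ [21]. So whp the data matrix satisfies $\|X\|_{\rm op}\le3\sqrt n$. For a small enough constant $\vartheta>0$, a union bound shows that whp every submatrix with at least $(1-\vartheta)n$ rows has smallest singular value at least $c\sqrt n$.

If $\|W\|\le B+1$, at most $\vartheta n/2$ logits exceed a suitable constant in norm. On this ball, the Hessian of the total loss therefore lies between $cnI$ and $CnI$, even with one example omitted.

Apply Lemma 3 to the whole vector $x$, with no offset and $\mu\in(0,1)$. Call the two minimizers $W_\mu$ and $\check W=(\check A,\check V)$. Whp, if a fit has norm at most $B$, then
$$\|W_\mu\|\le B,\qquad\|W_\mu-\hat W\|\le C\mu. \tag{11}$$

Let $\bar\Lambda$ be the conditional mean of $\Lambda$ given the first $n-1$ examples. Its entries are the traces of the $d\times d$ blocks of $H^{-1}$. On the event just described, whp $c_1I\preceq\bar\Lambda\preceq C_1I$, with constants independent of $\mu$. The entries of $\Lambda$ have conditional variance $O(d/(n\mu)^2)$, so $\Lambda=\bar\Lambda+o_{\mathbb P}(1)$.

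*Concentration for fixed $\mu$.* Put $\Theta=(\check A,\check V^\top\check V,\bar\Lambda)$. Consider two data sets with $\|X\|_{\rm op},\|X'\|_{\rm op}\le3\sqrt n$, and let $\varrho=\|X-X'\|+\|Y-Y'\|$.

Both minimizers have norm at most $C_\mu$. Strong convexity shows that they differ by at most $C_\mu\varrho/\sqrt n$. The matrices of logits then differ by at most $C_\mu\varrho$, the Hessians by at most $C_\mu n\varrho$, and the inverse Hessians by at most $C_\mu\varrho/n$. Thus $\Theta$ is $C_\mu/\sqrt n$-Lipschitz on this set. Extend each entry to all data sets by the McShane formula, which preserves the Lipschitz constant and the symmetry in the examples.

Given the pairs $(g_i,y_i)$, the Gaussian Poincaré inequality bounds the variance of $\Theta$ by $O(1/n)$. Its conditional mean is a $C_\mu$-Lipschitz function of the empirical law of these pairs in the Wasserstein-2 distance. That empirical law converges, so $\Theta$ is within $o_{\mathbb P}(1)$ of a deterministic sequence.

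In the equidistant model, permuting the classes preserves the law of the data and conjugates the three matrices. Any limit of $\Theta$ therefore commutes with all permutations, and so consists of multiples of $I_{\mathbb H}$.

*Passing to the limit.* Let $\mathcal S$ be the set of stationary triples with
$$\|A\|^2+\operatorname{tr}\Xi\le B^2,\qquad c_1I\preceq\Lambda\preceq C_1I,$$
restricted to scalar triples in the equidistant model. It is compact by dominated convergence.

Suppose the claim fails for some $\delta$. Along a subsequence, a fit of norm at most $B$ and at distance more than $\delta$ from $\mathcal S$ exists with probability bounded away from zero. For fixed $\mu$, concentration and (11) give a further subsequence along which $\Theta$ has a deterministic limit. This limit obeys the bounds defining $\mathcal S$, and its distance from $\mathcal S$ is at least $\delta-C\mu$.

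The ridge optimality condition is $\frac1n\sum_ix_ir_i^\top=\mu W_\mu$. Take expectations of its $g$-block and of its inner product with $W_\mu$, and use exchangeability and Lemma 3. The limiting triple satisfies
$$\mathbb E[rg^\top]=\mu A,\qquad \mathbb E\langle r,m\rangle=\mu(\|A\|^2+\operatorname{tr}\Xi).$$
Uniform integrability holds because $\|W_\mu\|$ and $\|\check W\|$ are at most $C\|X\|_{\rm op}/(\mu\sqrt n)$, and
$$\|m_n\|\le\|\check W^\top x_n\|+C\|x_n\|^2/(n\mu).$$
Letting $\mu\to0$ produces a point of $\mathcal S$ at distance at least $\delta$ from $\mathcal S$, a contradiction. ∎

**Proof of Theorem 2.** Take the set $\mathcal S$ from Lemma 4, adjusting $B$ for the scaling $g=\eta/\gamma$. Write its elements as $(\alpha\gamma I,s^2I,\lambda I)$. Lemma 2 gives $s>0$ and $\alpha>1$ for each of them. By compactness, $\alpha\ge T>1$ on $\mathcal S$, which proves (a).

For (b), consider first a point of $\mathcal S$. Given $\alpha\eta+\xi=u$, the vector $\eta$ has the law of $\beta u+\zeta$, where $\zeta$ is a nondegenerate isotropic Gaussian and
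$$0<\beta=\frac{\alpha\gamma^2}{\alpha^2\gamma^2+s^2}<\frac1T .$$
The true class probabilities are $\pi_j=\mathbb Ep_j(\beta u+\zeta)$. Inequality (9), with $\lambda=0$ and noise $\zeta$, gives
$$\pi_j/\pi_k\le e^{\beta(u_j-u_k)}\le p_j(u/T)/p_k(u/T)\qquad\text{whenever }u_j\ge u_k .$$
Cross-multiplying and summing over $j\in S$ and $k\notin S$ yields $\sum_{j\in S}\pi_j\le\sum_{j\in S}p_j(u/T)$.

The covariance of $\hat u$ is invertible near $\mathcal S$. The conditional class probabilities are therefore uniformly continuous in $(\hat A,\hat V^\top\hat V)$ there, for $\|u\|\le1/\delta$. Lemma 4 now gives (b). ∎

**Proof of Proposition 1.** Consider a stationary triple, write $\lambda$ for $\Lambda$, and put $u=Ag+\xi$. By (10),
$$\mathbb E[ur]=\mathbb E[\xi r]=-\lambda\mathbb Er^2<0 .$$
In particular, $\Xi>0$. Decompose
$$r_\lambda(u,y)=\bar r(u)+\omega(u)(y-F(u)),$$
where $\bar r(u)$ is the mean residual for a $\mathrm{Bernoulli}(F(u))$ label. By (4),
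$$\omega(u)=1-Q(u+\tfrac\lambda2)+Q(u-\tfrac\lambda2).$$
This function is positive, even and nondecreasing in $|u|$. Lemma 1 gives $u\bar r(u)\ge0$, so
$$0<\mathbb E[u\,\omega(u)(F(u)-y)]=\mathbb E\big[|u|\,\omega(u)\,(F(|u|)-\mathbf 1\{\text{correct}\})\big].$$

The weight $|u|\omega(u)$ is a positive mixture of the indicators $\mathbf 1\{|u|>t\}$. Hence the gap in the proposition is positive for some $t$. For each $t$, that gap is continuous in $(A,\Xi)$ where $\Xi>0$. Its supremum over $t$ is thus lower semicontinuous, and so is bounded below by a positive constant on a neighbourhood of the compact set $\mathcal S$. Lemma 4 completes the proof. ∎

**Proof of Proposition 2.** Lemma 1 and the first equation of (2) give $\alpha_\star>1$.

By Gaussian integration by parts in $\xi$ and in $\eta$, and the third equation of (2),
$$\mathbb E[\xi r]=-\frac{s^2\kappa}\lambda,\qquad 0=\mathbb E[\eta r]=\gamma^2\Big(\mathbb E[(y-F(\eta))r]-\frac{\alpha_\star\kappa}\lambda\Big).$$
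The second identity uses $F'=F(1-F)$. The variables $\xi$ and $y-F(\eta)$ are orthogonal, with variances $s^2$ and $\mathcal I$. Bessel's inequality and the second equation of (2) give
$$\kappa s^2=\lambda^2\mathbb Er^2\ge\kappa^2\big(s^2+\alpha_\star^2/\mathcal I\big).$$
Since $s^2=\kappa\sigma_\star^2$, this is the stated variance bound.

Finally, the coefficient $\beta$ in the proof of Corollary 1 satisfies
$$\frac1\beta\ \to\ \alpha_\star+\frac{s^2}{\alpha_\star\gamma^2}\ \ge\ \alpha_\star\Big(1+\frac{\kappa}{(1-\kappa)\gamma^2\mathcal I}\Big)>T$$
in probability. Parts (a) and (b) of that proof used only $\beta\le1/T$. ∎
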